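# Factorized Hamiltonian Descent in Continuous Time: A Short Proof for H-Fac and a Counterexample for Adafactor

Claude

*Autonomous unpublished manuscript*

## Abstract

Factorized optimizers save memory by storing only row and column statistics of the gradient. Nguyen, Chen, Liu and Liu justify their optimizer *H-Fac* by showing that its differential equation never increases a Hamiltonian. Their result assumes decay rates with $\beta\le4\alpha$ and second-moment factors with equal sums, as under zero initialization. We prove this theorem, under the same assumptions, from a scalar product rule and one use of Hölder's inequality. The argument also gives the best constant in a gradient dissipation bound, and contains their first-moment result as a special case. The same paper asserts a descent property for Adafactor with momentum, its Proposition 1. We show that this assertion is false for $2\times2$ matrices, even from zero initialization, and prove a corrected version.

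## 1. INTRODUCTION

Adaptive optimizers such as Adam (Kingma and Ba, 2014) keep two moment estimates per parameter, which is costly for large models. Adafactor (Shazeer and Stern, 2018) compresses the second moment of a weight matrix into its row and column sums. H-Fac compresses the first moment as well. It was introduced by Nguyen et al. (2025a), which we call *the source*.

The theory in the source consists of three descent claims in continuous time: one for Adafactor with momentum, one for factorized momentum, and one for H-Fac. We take the last as its main theorem, since it is the guarantee for the proposed optimizer. The original proof expands five derivative terms and cancels them through four matrix identities. It then applies Cauchy–Schwarz, assembles an auxiliary matrix, and determines the sign of its entries with two further inequalities.

In this work, we use the fact that Adafactor's rank-1 estimate has the stored factors as its row and column sums. These sums are exactly what Hölder's inequality asks for, so no comparison of individual entries is needed. Our results are as follows:

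- We give a short proof of the H-Fac descent theorem under its original assumptions, with a stronger conclusion (Theorem 1). The same proof covers the source's result on factorized momentum.
- We deduce that the squared gradient is integrable in time, for $C^1$ objectives bounded below and matrices with more than one entry (Corollary 2). No invariance principle is used. We do not prove the source's informal conclusion of convergence to local optima; Section 4.1 explains the gap in its argument.
- We disprove the Adafactor claim, which is the source's only numbered proposition. We identify the missing term, give a corrected statement, and construct a zero-initialized trajectory whose loss rises above its initial value (Propositions 3 and 4).

**Organization.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 concludes. Complete proofs are in the Supplementary Materials.

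**Notations.** The parameter $W$ is an $m\times n$ matrix, the objective $f$ is differentiable, and $G=\nabla f(W)$. The row and column means of $G$ are $p=G\mathbf 1_n/n$ and $q=G^\top\mathbf 1_m/m$. Squares, roots and quotients of matrices act entrywise, and $\|\cdot\|$ is the Euclidean (Frobenius) norm. A dot denotes the time derivative.

## 2. RELATED WORKS

The Hamiltonian view of optimization was developed by Maddison et al. (2018), and applied to modern optimizers by Chen et al. (2023) and Liang et al. (2024). For Adam, the weighted kinetic energy and the condition $\beta\le4\alpha$ appear in Barakat and Bianchi (2021). Identity (3) below is the scalar form of that known calculation.

For factorized methods, the closest work is the source, to which the H-Fac equation, its Hamiltonian and the cancellation of cross terms are due. To our knowledge, its Appendix A.3 is the only earlier proof of the H-Fac theorem. Nguyen et al. (2025b) reuse the Adafactor Hamiltonian, and Wang et al. (2025) adapt it to projected gradients; we do not assess their results. Hong and Lin (2025) analyze discrete Adafactor without momentum. Rajpal and Leimkuhler (2026) study a different flow in which the friction is factorized.

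Splitting a gradient against its preconditioner by Hölder's inequality is a standard way to bound gradient norms (see, e.g., Li et al., 2026). Here we use it to absorb the correction terms of H-Fac. The self-bounding step in Corollary 2 is familiar from AdaGrad analyses (e.g., Li and Orabona, 2019).

## 3. BACKGROUND

### 3.1 Factorized Second Moments

Fix $\alpha,\beta>0$ and $\epsilon\ge0$. The factors $r\in\mathbb R^m$ and $s\in\mathbb R^n$, and the estimate $V$, are given by

$$
\dot r=(G^2+\epsilon)\mathbf 1_n-\beta r,\qquad
\dot s=(G^2+\epsilon)^\top\mathbf 1_m-\beta s,\qquad
V=\frac{rs^\top}{S},\quad S=\sum_i r_i. \tag{1}
$$

The source takes $\epsilon=0$ in its differential equations and $\epsilon>0$ in its algorithms. Its main text sets $\beta=\alpha$, while its appendix allows different rates.

A *trajectory* is a differentiable solution along which every $r_i$ and $s_j$ is positive. It is *zero-initialized* if it extends continuously to $t=0$ with all optimizer states equal to zero. Like the source, we study given trajectories and do not address their existence in general.

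We call a trajectory *balanced* if $\sum_i r_i=\sum_j s_j$. The difference $d$ of these sums satisfies $\dot d=-\beta d$, so zero initialization implies balance. The source's H-Fac proof uses this property too. Balance gives the marginal identities of Shazeer and Stern (2018):

$$
\sum_jV_{ij}=r_i,\qquad \sum_iV_{ij}=s_j. \tag{2}
$$

### 3.2 Hamiltonian Descent

A Hamiltonian adds a nonnegative kinetic energy to $f$. Every kinetic term below has the form $x^2/(2\sqrt z)$, where $z>0$ and $\dot x=g-\alpha x$ for some input $g$. The product rule gives

$$
\frac{\mathrm d}{\mathrm dt}\frac{x^2}{2\sqrt z}
=\frac{xg}{\sqrt z}-\Big(\alpha+\frac{\dot z}{4z}\Big)\frac{x^2}{\sqrt z}. \tag{3}
$$

This is at most $xg/\sqrt z$ whenever $\dot z\ge-4\alpha z$.

## 4. FACTORIZED HAMILTONIAN DESCENT

We begin with H-Fac, where the condition $\dot z\ge-4\alpha z$ holds automatically. We then turn to Adafactor, where it can fail.

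### 4.1 Fully factorized moments

For weights $a,b\ge0$, consider (1) together with

$$
\dot W_{ij}=-\frac{G_{ij}}{\sqrt{V_{ij}}}-a\,\frac{u_i-p_i}{\sqrt{r_i}}-b\,\frac{v_j-q_j}{\sqrt{s_j}},
\qquad \dot u=p-\alpha u,\qquad \dot v=q-\alpha v, \tag{4}
$$

and the Hamiltonian

$$
\mathcal H=f(W)+\frac{an}{2}\sum_i\frac{u_i^2}{\sqrt{r_i}}+\frac{bm}{2}\sum_j\frac{v_j^2}{\sqrt{s_j}}.
$$

The source's H-Fac equation and Hamiltonian are the case $a=b=\frac12$, $\epsilon=0$.

**Theorem 1.** *Let $\beta\le4\alpha$. Along every balanced trajectory of (1) and (4),*

$$
\dot{\mathcal H}\le-cD,\qquad\text{where}\quad
D=\sum_{i,j}\frac{G_{ij}^2}{\sqrt{V_{ij}}},\qquad
c=1-\frac a{\sqrt n}-\frac b{\sqrt m}.
$$

*In particular, for $a=b=\frac12$ we have $\dot{\mathcal H}\le0$ for all $m,n\ge1$.*

The proof is in Appendix A.1. **We add three remarks.**

1\) *The constant is optimal.* Equality holds at the balanced state with $u=v=0$, $G_{ij}=1$, $r_i=n$ and $s_j=m$. There $V_{ij}=1$, $D=mn$ and $\dot{\mathcal H}=-cmn$.

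2\) *The scaling of the implemented algorithm is covered.* The discrete H-Fac update divides its momentum terms by $\sqrt{r_i/n}$ and $\sqrt{s_j/m}$, unlike the source's differential equation. With a constant momentum coefficient $\beta_1\in(0,1)$, this corresponds to $a=\beta_1\sqrt n/2$ and $b=\beta_1\sqrt m/2$. For the flow with these weights, $c=1-\beta_1>0$. The original entrywise argument would require $a\sqrt{s_j}+b\sqrt{r_i}\le\sqrt S$, which fails for large matrices when one row and one column dominate.

3\) *Factorized momentum is a special case.* The proof uses (1) only through (2) and the bounds $\dot r\ge-4\alpha r$ and $\dot s\ge-4\alpha s$. It therefore applies to the constants $V_{ij}=1/4$, $r_i=n/4$, $s_j=m/4$. Taking $a=\gamma\sqrt n/2$ and $b=\gamma\sqrt m/2$ gives

$$
\dot W=-2G-\gamma(u-p)\mathbf 1_n^\top-\gamma\mathbf 1_m(v-q)^\top,
\qquad
\mathcal H=f+\frac{\gamma n}2\|u\|^2+\frac{\gamma m}2\|v\|^2,
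$$

and $\dot{\mathcal H}\le-2(1-\gamma)\|G\|^2$. For $\gamma\in(0,1)$, this proves the descent result in Appendix A.1 of the source.

**Stationarity.** Integrating Theorem 1 controls the gradient whenever $c>0$. For the source's weights, this means whenever $mn>1$.

**Corollary 2.** *In Theorem 1, suppose that $c>0$, that $f$ is $C^1$ and bounded below, and that the trajectory is defined on $[t_0,\infty)$. Then*

$$
\int_{t_0}^\infty\|G_t\|^2\,\mathrm dt<\infty .
$$

*Hence $\min_{t_0\le t\le T}\|G_t\|^2=O(1/T)$, and if $W_t$ converges, its limit is stationary. Moreover:*

- *If $\epsilon>0$ and $W_t$ is bounded, then $G_t\to0$, so every accumulation point of $W_t$ is stationary.*
- *If $\epsilon=0$, then $r_t\to0$ and $s_t\to0$.*

The proof is in Appendix A.2. The source argues instead that a constant Hamiltonian forces a zero gradient, and then invokes LaSalle's principle. We recover that implication for all $m,n$ in the same appendix. However, for $\epsilon=0$, Corollary 2 shows that the state approaches the set where the vector field is undefined. LaSalle's principle therefore cannot be applied as it stands. We claim neither local minimality nor, when $\epsilon=0$, stationarity of every accumulation point of $W_t$.

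### 4.2 Adafactor with momentum

Take $\epsilon=0$ in (1), and consider

$$
\dot W=-\frac M{\sqrt V},\qquad \dot M=G-\alpha M,\qquad
\mathcal H_A=f(W)+\frac12\sum_{i,j}\frac{M_{ij}^2}{\sqrt{V_{ij}}}. \tag{5}
$$

Proposition 1 of the source asserts $\dot{\mathcal H}_A\le0$ for $\beta=\alpha$, and its appendix extends the assertion to $\beta\le2\alpha$. What holds is the following.

**Proposition 3.** *Along every trajectory of (1) and (5) with $\epsilon=0$,*

$$
\dot{\mathcal H}_A=-\sum_{i,j}\Big[\alpha+\frac14\Big(\frac{\dot r_i}{r_i}+\frac{\dot s_j}{s_j}-\frac{\dot S}S\Big)\Big]\frac{M_{ij}^2}{\sqrt{V_{ij}}}. \tag{6}
$$

*If $\beta\le4\alpha$, then $\dot{\mathcal H}_A\le0$ in each of these cases:*

1. *at any time when $\|G\|^2\le(4\alpha-\beta)S$;*
2. *at all times, if the trajectory is balanced and $\min(m,n)=1$;*
3. *at all times, if the friction $\alpha$ in (5) is replaced by $\alpha+\|G\|^2/(4S)$.*

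Without such a restriction, descent fails even for a convex quadratic. Let $m=n=2$, $\alpha=\beta=1$ and $f(W)=\frac12\|W\|^2$, and start from

$$
W=\mathrm{diag}(0,3),\qquad M=\mathrm{diag}(1,0),\qquad r=s=(1,1).
$$

Then $V_{11}=\frac12$, $\dot r_1=\dot s_1=-1$ and $\dot S/S=\frac72$. Equation (6) gives

$$
\dot{\mathcal H}_A=-\Big(1-\frac{11}8\Big)\sqrt2=\frac{3\sqrt2}8>0 .
$$

The error in Appendix A.2 of the source lies in the derivative with respect to $r_i$, which accounts for row $i$ only. The factor $\sqrt S$ multiplies every row, so the derivative also contains

$$
\frac1{4\sqrt S}\sum_{k\ne i}\sum_j\frac{M_{kj}^2}{\sqrt{r_ks_j}} .
$$

Neither zero initialization nor a different choice of decay rates rescues the claim.

**Proposition 4.** *Let $m=n=2$ and $\epsilon=0$. For any $\alpha,\beta>0$, there are a bounded $C^2$ objective with Lipschitz gradient and a zero-initialized trajectory of (1) and (5) such that*

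$$
\mathcal H_A(1)\ \ge\ f(W_1)\ >\ f(W_0)\ =\ \lim_{t\downarrow0}\mathcal H_A(t).
$$

Both propositions are proved in Appendix A.3.

## 5. CONCLUSION

Hamiltonian descent for H-Fac rests on two facts: the factors $r$ and $s$ decay at rate at most $4\alpha$, and they are the marginals of $V$. The Adafactor Hamiltonian instead weights its momentum by the entries of $V$. These can decay arbitrarily fast, so the corresponding claim fails. All our results concern full-batch flows without clipping or weight decay. A natural next step is to use the margin $c=1-\beta_1$ to absorb discretization errors in the implemented algorithm.

---

# Supplementary Materials

## A. HAMILTONIAN FUNCTION ANALYSES

### A.1 H-Fac

**Proof of Theorem 1.** By the chain rule and (4),

$$
\frac{\mathrm d}{\mathrm dt}f(W)=-D-an\sum_i\frac{p_i(u_i-p_i)}{\sqrt{r_i}}-bm\sum_j\frac{q_j(v_j-q_j)}{\sqrt{s_j}} .
$$

Since $\dot r_i\ge-\beta r_i\ge-4\alpha r_i$, identity (3) bounds the derivative of $u_i^2/(2\sqrt{r_i})$ by $u_ip_i/\sqrt{r_i}$. The same holds for columns. Adding these bounds cancels $u$ and $v$:

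$$
\dot{\mathcal H}\le-D+a\sum_i\frac{np_i^2}{\sqrt{r_i}}+b\sum_j\frac{mq_j^2}{\sqrt{s_j}}. \tag{7}
$$

Hölder's inequality with exponents $2,4,4$, together with (2), gives

$$
(np_i)^2=\Big(\sum_j\frac{G_{ij}}{V_{ij}^{1/4}}\cdot V_{ij}^{1/4}\cdot1\Big)^2
\le\Big(\sum_j\frac{G_{ij}^2}{\sqrt{V_{ij}}}\Big)\sqrt{r_i}\,\sqrt n .
$$

So the first sum in (7) is at most $D/\sqrt n$. By symmetry, the second is at most $D/\sqrt m$. ∎

### A.2 Stationarity

**Proof of Corollary 2.** Put $\Delta=\mathcal H(t_0)-\inf f$ and $I(T)=\int_{t_0}^T\|G\|^2\,\mathrm dt$. Theorem 1 gives $\int_{t_0}^\infty D\,\mathrm dt\le\Delta/c$. From

$$
\dot S=\|G\|^2+mn\epsilon-\beta S \tag{8}
$$

we get $S\le C+I(T)$ on $[t_0,T]$, where $C=S_{t_0}+mn\epsilon/\beta$. Also $V_{ij}\le S$ by (2), so $\|G\|^2\le\sqrt S\,D$. Therefore

$$
I(T)\le\frac\Delta c\sqrt{C+I(T)},
$$

which bounds $I(T)$ uniformly in $T$. The rate and the statement about limits follow.

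Suppose $\epsilon>0$ and $W$ is bounded. Then $G$, $u$, $v$ and $S$ are bounded, and (1) keeps every $r_i$ and $s_j$ bounded away from zero. Thus $\dot W$ is bounded, and $\|G_t\|^2$ is uniformly continuous in $t$. A uniformly continuous integrable function on a half-line tends to zero (Barbalat's lemma), so $G_t\to0$.

Suppose $\epsilon=0$. Solving (8) gives

$$
S_t=e^{-\beta(t-t_0)}S_{t_0}+\int_{t_0}^te^{-\beta(t-\tau)}\|G_\tau\|^2\,\mathrm d\tau .
$$

This tends to zero by dominated convergence, and so do $r$ and $s$. ∎

**Constant Hamiltonian.** In Theorem 1, let $a=b=\frac12$ and $f\in C^1$, and suppose $\mathcal H$ is constant on an open interval. Then $G=0$ on that interval. For $mn>1$ this follows from $c>0$. For $m=n=1$, the term dropped from (3) must vanish. Since $\alpha+\dot r/(4r)\ge G^2/(4r)$, this gives $uG=0$. If $G\ne0$ at some time, then $u=0$ nearby, so $G=\dot u+\alpha u=0$ there, a contradiction.

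### A.3 Adafactor

**Proof of Proposition 3.** Apply (3) with $x=M_{ij}$ and $z=V_{ij}$. The terms $G_{ij}M_{ij}/\sqrt{V_{ij}}$ cancel the derivative of $f(W)$, and

$$
\frac{\dot V_{ij}}{V_{ij}}=\frac{\dot r_i}{r_i}+\frac{\dot s_j}{s_j}-\frac{\dot S}S\ \ge\ -\beta-\frac{\|G\|^2}S .
$$

This proves (6) and case 1. It also proves case 3, because (3) holds for time-dependent friction. In case 2, $V_{ij}$ equals $r_i$ or $s_j$, so $\dot V_{ij}\ge-\beta V_{ij}$. ∎

**Proof of Proposition 4.** We prescribe the gradient first and build the objective afterwards. On $[0,1]$, let

$$
G_t=\mathrm{diag}(g(t),h(t)),\qquad g(t)=1-Nt^\ell,\qquad h(t)=e^{kt^2},
$$

with $N,k>0$ and an integer $\ell\ge2$ to be chosen. Solving the linear state equations from zero gives $M=\mathrm{diag}(M_1,M_2)$ and $r=s=(r_1,r_2)$. Here $r_1,r_2>0$ on $(0,1]$, and $M_i\sim t$, $r_i\sim t$ as $t\downarrow0$. Define $W=\mathrm{diag}(x,y)$ by

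$$
\dot x=-\sqrt S\,M_1/r_1,\qquad \dot y=-\sqrt S\,M_2/r_2,\qquad x(0)=y(0)=0 .
$$

*A bound independent of $k$.* For $0\le\tau\le t\le1$,

$$
2\Big(\frac{3t+\tau}4\Big)^2-t^2-\tau^2=\frac{(t-\tau)(t+7\tau)}8\ge0,
$$

so $h(t)h(\tau)\le h\big(\frac{3t+\tau}4\big)^2$. Integrating in $\tau$ gives

$$
h(t)M_2(t)\le h(t)\int_0^th\le4\int_0^th^2\le4e^\beta r_2(t). \tag{9}
$$

*Choice of $N$ and $\ell$.* Let $\psi=-gM_1/r_1-4e^\beta$. This function extends continuously to $[0,1]$ and does not depend on $k$. For fixed $N$ and $\ell\to\infty$, we have, uniformly on $[0,1]$,

$$
M_1\to\frac{1-e^{-\alpha t}}\alpha,\qquad r_1\to\frac{1-e^{-\beta t}}\beta .
$$

Also $g(1)=1-N$. Choosing first $N$ and then $\ell$ large therefore ensures that $\psi(1)>0$, that $g>0$ on $[0,\frac12]$, and that $M_1>0$ on $[\frac12,1]$. In particular, $M_1>0$ on $(0,1]$.

*The objective.* Since $M_1,M_2>0$, both $x$ and $y$ are strictly decreasing. Define $F_1$ and $F_2$ on their ranges by $F_1'(x(t))=g(t)$ and $F_2'(y(t))=h(t)$. The second derivatives are $\dot g/\dot x$ and $\dot h/\dot y$. These are continuous for $t>0$. They tend to zero as $t\downarrow0$, because $\dot g,\dot h=O(t)$ and $\dot x,\dot y\sim-\sqrt{2t}$.

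Hence $F_1$ and $F_2$ are $C^2$ on compact intervals, and extend to compactly supported $C^2$ functions on $\mathbb R$. The objective $f(W)=F_1(W_{11})+F_2(W_{22})$ is bounded, has Lipschitz gradient, and satisfies $\nabla f(W_t)=G_t$. The curve above is thus a zero-initialized trajectory. Its kinetic energy is $O(t^{3/2})$, so $\mathcal H_A(t)\to f(W_0)$ as $t\downarrow0$.

*Choice of $k$.* By (9),

$$
f(W_1)-f(W_0)=-\int_0^1\sqrt S\Big(\frac{gM_1}{r_1}+\frac{hM_2}{r_2}\Big)\mathrm dt\ \ge\ \int_0^1\sqrt S\,\psi\,\mathrm dt .
$$

Fix $0<\theta_0<\theta_1<\theta_2<1$ with $\psi>0$ on $[\theta_0,1]$. On $[0,\theta_0]$ we have $S\le r_1+e^{2k\theta_0^2}$. On $[\theta_2,1]$ we have $S\ge r_2\ge e^{-\beta}(\theta_2-\theta_1)e^{2k\theta_1^2}$. The last integral is therefore at least

$$
C_1e^{k\theta_1^2}-C_2e^{k\theta_0^2},
$$

with $C_1,C_2>0$ independent of $k$. This is positive for large $k$. Finally, $\mathcal H_A(1)\ge f(W_1)$ because the kinetic energy is nonnegative. ∎
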